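# Identifying the complete graph of a Gaussian graphical model with unobserved variables, up to the parameter count

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $p$ variables of a Gaussian graphical model are observed, their marginal precision matrix is usually dense, and one would like to recover from it the graph on all the variables. This is impossible if the graph has more than $\binom p2$ edges. Existing guarantees require special structure, such as a tree, a large girth, or conditionally independent latent variables with disjoint neighborhoods.

We show that, after a slight random perturbation of the graph, this count is essentially the only obstruction. Take any graph on $n\ll p^2/\log^4 p$ vertices with at most $(1-\varepsilon)\binom p2$ edges and maximum degree $o(p/\log n)$, and add slightly more than $\log n$ random edges per vertex. With high probability, for almost all parameters, the resulting model is the unique sparsest explanation of its observed covariance, among all models with any graph and any number of latent variables. The constant in the edge bound is optimal. The proof reads the graph off the tangent space of the model, and controls this space by two interpolation arguments.

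## 1 Introduction

In a Gaussian graphical model, the edges are the nonzero off-diagonal entries of the precision matrix. If some variables are not measured, the data reveal only a Schur complement of that matrix. Chandrasekaran et al. (2012) showed how to extract from it the graph on the observed variables and the number of latent ones.

Vinyes and Obozinski (2018) asked for the complete graph, latent vertices included. They proved that a convex program recovers it from the exact marginal under several assumptions. In particular, the latent variables must be conditionally independent, with disjoint neighborhoods of a common size $k$. There are then at most $p/k$ of them.

This leaves open how large and how intricate a hidden graph can be while remaining determined by the marginal. Counting parameters limits it to $\binom p2$ edges. Sparse graphs can fail too, for example when two latent variables have the same neighbors, or when a large latent part lies behind a small separator.

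We prove that a few random edges remove all such failures, up to the counting bound. The starting graph is arbitrary apart from bounds on its size and degree. Latent variables may interact, may outnumber the observed ones almost quadratically, and need not have any observed neighbor. Neither their number nor their degrees are assumed known. The result concerns identifiability: it yields a consistent estimator, but no efficient algorithm or sample complexity bound.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the theorems and the intermediate results, from which Section 5 derives the theorems. The remaining proofs are in the appendices.

## 2 Related Work

Latent graphs can be learned when they are trees (Choi et al., 2011), or when they have large girth and decaying correlations (Anandkumar and Valluvan, 2013). Anandkumar et al. (2011) reconstruct sparse random graphs from path delays among about $n^{11/12}$ vertices, and show that about $\sqrt n$ are necessary.

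When the graph is known, Bekker and ten Berge (1997) prove that full factor models are generically identifiable, up to rotation, below the parameter count. Sturma et al. (2025) give criteria for sparse factor models. For resistor networks, Curtis et al. (1998) treat circular planar graphs. Boyer et al. (2015) express the linearized problem on a known graph through products of harmonic functions, as we do, and study it numerically.

Dimension comparisons show that sparsest representations share the model variety of the generating graph; see Asiaee et al. (2026) for structural equation models. We use this step and then recover the graph from the variety. The idea of doing so through rank-one tangent vectors comes from infinitesimal Torelli theorems and from tensor identifiability (Chiantini and Ottaviani, 2012).

Our rank bounds borrow successive projections from the Horace method (Alexander and Hirschowitz, 1995), edge sprinkling from rigidity theory (Lew et al., 2023), and random pinning from Coja-Oghlan et al. (2020). Randomly perturbed graphs were introduced by Bohman et al. (2003).

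### Notations

$N(v)$ and $N[v]$ are the open and closed neighborhoods of $v$. We set $N[U]=\bigcup_{v\in U}N[v]$, $\partial U=N[U]\setminus U$ and $Z+v=Z\cup\{v\}$.

We write $yz=\frac12(yz^\top+zy^\top)$. For a subspace $A\subset F$, the kernel of $\mathrm{Sym}^2F\to\mathrm{Sym}^2(F/A)$ is $A\cdot F$, and $(A\cdot F)/\mathrm{Sym}^2A\cong A\otimes(F/A)$.

Asymptotics refer to $n\to\infty$, and $a\ll b$ means $a=o(b)$. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in the sets involved. The letter $\eta$ denotes such quantities. An event has *overwhelming probability* if its complement has negligible probability.

## 3 Latent Variable Models and Sparsest Explanations

Let $G$ be a graph with $m$ edges on $V=O\sqcup H$, where $O$ indexes the $p$ observed variables, $H$ the latent ones, and $n=|V|$. Let $\mathcal K(G)$ be the space of symmetric matrices with $K_{uv}=0$ for distinct nonadjacent $u,v$. A positive definite $K\in\mathcal K(G)$ has marginal precision matrix
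$$M(K)=K_{OO}-K_{OH}K_{HH}^{-1}K_{HO}.\tag{1}$$

We call such a $K$ *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every $K$ is generic, and the ranks considered below are the same for all generic $K$. Two precision matrices are *equivalent* if they differ by permuting and rescaling latent variables. This leaves $M$ unchanged.

**Definition 1.** $G$ is *identifiable* if the following holds for almost every positive definite $K\in\mathcal K(G)$. Every positive definite $K'$, on $O$ and any finite set of latent variables, with $M(K')=M(K)$ satisfies one of these alternatives:

- it has more edges than $K$;
- it has as many edges and more latent variables;
- it is equivalent to $K$.

The second alternative is needed because a triangle can be traded for a latent vertex of degree three.

If $H\ne\emptyset$ and $m\ge\binom p2$, then $G$ is not identifiable, as one sees by taking $K'=M(K)$.

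## 4 Identifiability of the Complete Graph

**Theorem 1 (arbitrary graph + few random edges).** *Fix $\varepsilon\in(0,1)$. Let $G_0$ be any graph on $O\sqcup H$, of maximum degree $\Delta$, such that*
$$|E(G_0)|\le(1-\varepsilon)\binom p2,\qquad p\gg\Delta\log n,\qquad p\gg\sqrt n\,\log^2n.\tag{2}$$
*Let $R$ be the Erdős–Rényi graph $G(n,d/n)$ with $\log n\ll d=O(\log^2n)$. Then $G_0\cup R$ is identifiable with overwhelming probability.*

The perturbation has $o(p^2)$ edges, so the first condition in (2) is sharp. The other two are needed up to logarithmic factors, since an identifiable graph has degrees at most $p$ and $O(p^2)$ vertices. If $G_0$ is empty, $d$ must be at least of order $\log n$ merely to avoid isolated latent vertices.

Taking for $G_0$ an independent Erdős–Rényi graph gives a special case.

**Corollary 1.** *Let $\log^4n/n\ll q\ll1/\log^2n$. With probability tending to one, $G(n,q)$ is identifiable if $p\ge(1+\varepsilon)n\sqrt q$, and is not if $p\le(1-\varepsilon)n\sqrt q$.*

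Let $\mathcal M(G')$ be the set of marginals (1) of a graph $G'$. Given $s$ samples, consider the graphs $G'$ for which $\hat\Sigma_{OO}^{-1}$ is within $s^{-1/4}$ of $\mathcal M(G')$. Let $\hat G$ be one with the fewest edges and, subject to that, the fewest latent vertices.

**Corollary 2.** *If $G$ is identifiable then, for almost every $K$, the probability that $\hat G=G$ up to relabeling latent vertices tends to one as $s\to\infty$.*

### 4.1 An informal view of the argument

Regress each variable $v$ on the observed ones, and let $g_v\in\mathbb R^p$ be the vector of coefficients. The tangent space of the model is spanned by the squares $g_v^2$ and the products $g_ug_v$ along edges. An equally sparse competitor must have the same tangent space. We show that its vertices and edges then lie in the spans of cliques of $G$, which forces it to reproduce $G$.

This requires the edge products to be linearly independent, even modulo the vectors of a neighborhood. We measure the failure of independence by a *defect*. Each random edge of $R$ removes a fraction of order $1/n$ of the defect on average, so $R$ has none. We then insert $G_0$. In dimension $r$, each of its edges costs $1/r$ of a dimension on average, which leaves room for about $p+(p-1)+\dots+1$ edges.

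### 4.2 Tangent spaces, free sets and defects

Let $P$ be the $V\times O$ matrix with blocks $I$ and $-K_{HH}^{-1}K_{HO}$, and let $g_v$ be its rows. Then
$$KP=\begin{pmatrix}M\\0\end{pmatrix},\qquad M=P^\top KP,\qquad dM(X)=P^\top XP=\sum_{u,v}X_{uv}\,g_ug_v.\tag{3}$$

A *relation* is a vector $c$ with $P^\top c=0$. By (3) and a dimension count, the relations are the vectors $K\lambda$ with $\lambda$ supported in $H$. A set $A\subset V$ is *free* if $(g_v)_{v\in A}$ is linearly independent. Freeness refers to generic $K$ unless stated otherwise, and is preserved by adding edges. The following criterion is a form of the rank conditions of Sullivant et al. (2010).

**Lemma 1.** *If $|N[U]\setminus A|\ge|U|$ for all $U\subset H$, then $A$ is free.*

The tangent space is $T=\mathrm{span}\{g_ug_v:u\in N[v]\}$. For $Z\subset V$, let $F_Z=\mathbb R^p/\mathrm{span}(g_v:v\in Z)$. Let $\bar g_v$ and $T_Z$ be the images of $g_v$ and $T$ in $F_Z$ and $\mathrm{Sym}^2F_Z$.

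Let $\mathcal X_Z$ be the space of $X\in\mathcal K(G)$ with zero rows on $Z$ and zero diagonal on $H$. The map
$$\mathcal X_Z\to T_Z,\qquad X\mapsto\sum_{u,v}X_{uv}\,\bar g_u\bar g_v$$
is onto, because $K_{vv}g_v^2=-\sum_{u\in N(v)}K_{uv}g_ug_v$ for latent $v$. The dimension of its kernel is the *defect* $\delta_K(G,Z)$, written $\delta(G,Z)$ for generic $K$. It is at most $n^2$.

Finally, put $B(J)=N[J]\setminus(J\cap H)$ and, for $v\notin Z$,
$$L_v=\mathrm{span}(\bar g_u:u\in N[v]),\qquad W_v=\{y\in F_Z:\bar g_vy\in T_Z\}\supset L_v.$$

**Lemma 2.** *Let $K\in\mathcal K(G)$ be any positive definite matrix.*

*(a) If $Z$ is free at $K$, then $\delta(G,Z)\le\delta_K(G,Z)$.*

*(b) If $v\notin Z$ and both $Z+v$ and $Z\cup B(v)$ are free at $K$, then*
$$\delta_K(G,Z+v)-\delta_K(G,Z)=\dim W_v/L_v\ge0.$$

*(c) For every vertex $x$, $\delta(G,N[x])=\delta(G-x,N(x))$.*

### 4.3 Sufficient conditions for identifiability

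**Theorem 2 (deterministic criterion).** *A graph $G$ without isolated vertices is identifiable if*

**(F)** *$B(J)$ is free whenever $|J|\le4$, and*

**(D)** *$\delta(G,\emptyset)=0$ and $\delta(G,N[x])=0$ for every vertex $x$.*

Call $c\in\mathbb R^V$ a *lift* of $y\in\mathbb R^p$ if $P^\top c=y$ and the support of $c$ is a clique.

**Lemma 3.** *Assume the hypotheses of Theorem 2, and let $K$ be generic.*

*(a) If a relation $K\lambda$ is supported in $N[J]$ with $|J|\le4$, then $\lambda$ is supported in $J$.*

*(b) A vector has at most one lift. In particular, any two vertices form a free set.*

*(c) If $w\ne0$ has a lift and $wy,\,y^2\in T$, then $y$ has a lift, and the union of the two supports is a clique.*

### 4.4 Freeness and defects in perturbed graphs

In this subsection $\sqrt n\log^2n\ll p\ll n$, the graph $R$ is as in Theorem 1, and $\sigma\in(0,1/4)$ is fixed. In Lemmas 4 and 5, neighborhoods, distances and freeness refer to $R$.

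**Lemma 4.** *Fix $A_0\subset V$ with $|A_0|\le p$. With overwhelming probability, all degrees lie in $[d/2,2d]$ and the following holds. If $J$ has at most four elements, or has pairwise distances at least $5$, and if $|A_0\cup N[J]|\le p$, then $(A_0\cup N[J])\setminus(J\cap H)$ is free.*

**Lemma 5 (one random edge).** *Fix $Z$ with $|Z|\le(1-\sigma)p$, and write $\omega_v(Z)=\delta(R,Z+v)-\delta(R,Z)$. With overwhelming probability, all $\omega_v(Z)$ are nonnegative and, for $u,v$ independent and uniform in $V$,*
$$\mathbb E_{u,v}\,\delta(R+uv,Z)\le\Big(1-\frac1{2n}\Big)\delta(R,Z)+a\,\mathbb E_v\,\omega_v(Z)+\mathbb E_{u,v}\big[\omega_v(Z+u)-\omega_v(Z)\big].\tag{4}$$
*Here $a=O(\log^{10}n/n+\log^2n/p)$, and $R+uv=R$ if $u\in N[v]$.*

**Proposition 1.** *If $|Z|\le(1-2\sigma)p$, then $\mathbb E\,\delta(R,Z)$ is negligible.*

**Proposition 2.** *If $G_0$ satisfies (2) and $|S^*|\ll p$, then $\mathbb E\,\delta(G_0\cup R,S^*)$ is negligible.*

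## 5 Proofs of Main Theorems

We use three standard facts on semialgebraic sets (van den Dries, 1998). A semialgebraic surjection has a semialgebraic section. A semialgebraic map is $C^1$ outside a set of smaller dimension. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.

### 5.1 Proof of Theorem 2

Deleting components that miss $O$ does not change a competitor's marginal. We may therefore assume that its graph $G'$, on $O\sqcup H'$, has $m'\le m$ edges and that all its components meet $O$. There are finitely many such graphs, so fix one. Primes will refer to the competitor. By Lemma 1, no $g'_v$ vanishes identically.

*The tangent spaces agree.* Normalize latent diagonals to $1$. The two parameter sets are then open subsets of affine spaces of dimensions $m+p$ and $m'+p$. Call a pair $(K,K')$ with equal marginals *good* if $m'=m$, $T'=T$ and all $g'_v\ne0$.

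Suppose that a set of $K$ of positive measure occurs in bad pairs. Then there is a $C^1$ map $K\mapsto K'$ on a nonempty open set, all of whose pairs are bad. By (D), we may shrink this set so that $dM$ is injective on $\mathcal X_\emptyset$.

Differentiating $M(K')=M(K)$ gives $T\subset T'$. Since $\dim T=m+p$ and $\dim T'\le m'+p$, we get $m'=m$ and $T'=T$, and the map is a local diffeomorphism. Its image thus contains a point at which all $g'_v\neq0$, a contradiction.

Hence, for almost every $K$, all pairs are good. Undoing the normalization, fix such a $K$ that is also generic, and any $K'$ paired with it.

*The competitor maps onto $G$.* For $v\in O$, the vector $g'_v=g_v$ has the lift $e_v$. Apply Lemma 3(c) along paths of $G'$ starting in $O$. Every $g'_v$ then has a lift, and the lifts of adjacent vertices are supported in a common clique.

Let $\Lambda$ be the matrix with these lifts as columns. Then $P'=\Lambda^\top P$, and $\tilde K=\Lambda K'\Lambda^\top$ belongs to $\mathcal K(G)$. By (3),
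$$\tilde KP=\Lambda K'P'=KP.$$

Choose a diagonal $D$, supported on $H$, such that $X=\tilde K-K-DK-KD$ lies in $\mathcal X_\emptyset$. Since $DKP=0$, we have $P^\top XP=0$, so $X=0$ by (D). Then $0=XP=-KDP$, so $DP=0$. As no $g_v$ vanishes, $D=0$. Thus
$$K=\Lambda K'\Lambda^\top,$$
and comparing ranks gives $|H'|\ge|H|$.

*The case of equality.* If $|H'|=|H|$, then $\Lambda$ is invertible. For $v\in H'$, the vector $\Lambda K'e_v$ is a nonzero relation $K\lambda$. It is supported in $N[x]$ for every $x$ in the support of $\Lambda e_v$. By Lemma 3(a), the support of $\lambda$ equals $\{x\}$ for each such $x$. So $\Lambda e_v$ is a multiple of a single $e_x$ with $x\in H$, and $K'$ is equivalent to $K$. ∎

### 5.2 Proof of Theorem 1

Let $G=G_0\cup R$, and assume first that $p\ll n$. Lemma 4, applied with $A_0=N_{G_0}[J]$ for each $J$ of size at most four, gives (F) and excludes isolated vertices. Proposition 2 gives $\delta(G,\emptyset)=0$ with overwhelming probability.

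For a vertex $x$, the set $N_G(x)$ is independent of $R-x$, and has size $o(p)$ with overwhelming probability. Proposition 2 for $G_0-x$, together with Lemma 2(c), gives $\delta(G,N[x])=0$. A union bound yields (D), and Theorem 2 applies.

For general $p$, note that $p_*=\max(\sqrt n\log^2n,\Delta\log n,\sqrt{n\Delta})\ll n$. Choose $O_1\subset O$ of size $\min(p,\lceil\sqrt{np_*}\rceil)\ll n$. Conditions (2) hold for $O_1$, so $G$ satisfies the hypotheses of Theorem 2 with observed set $O_1$.

A competitor for $O$ is also one for $O_1$. It remains to check that an equivalence fixing $O_1$ also fixes $O$. Suppose that it identifies the competitor's variable $b\in O$ with $\gamma$ times the variable $v$ of $K$. Comparing regressions on $O_1$ gives $g_b=\gamma g_v$. By Lemma 3(b), $v=b$ and $\gamma=1$. ∎

### 5.3 Proof of Corollary 2

Graphs with at most $m$ edges give finitely many sets $\mathcal M(G')$, and each $\overline{\mathcal M(G')}\setminus\mathcal M(G')$ has dimension less than $m+p$. By identifiability, $M$ is generically finite-to-one on the normalized parameters of $G$. So $M(K)$ avoids these sets for almost every $K$.

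Consequently $M(K)$ is at positive distance from $\mathcal M(G')$ for every other graph $G'$ that the selection rule ranks before or level with $G$. The claim follows because $\hat\Sigma_{OO}^{-1}-M(K)$ is $O(s^{-1/2})$ in probability. ∎

## 6 Conclusion

Up to a small random perturbation, every graph of moderate degree is determined, with its parameters, by the marginal of about $\sqrt{2m}$ of its variables, provided $m\gg n\log^4n$. Conditional independence of the latent variables, disjoint neighborhoods and correlation decay are not needed for this. Two questions remain open: whether expansion alone can replace the perturbation, and how close to the threshold an efficient algorithm can come.

## A Proofs of the Lemmas

### Proof of Lemma 1

It suffices to show that $K_{V\setminus A,H}$ has full column rank. Hall's theorem gives an injection $\tau:H\to V\setminus A$ with $\tau(v)\in N[v]$. Its arrows form disjoint cycles and paths. Replace the cycles by fixed points.

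Now set $K$ equal to $1$ on the edges of the paths and on the diagonal at fixed points, and to $0$ elsewhere. Ordered along the paths, $(K_{\tau(u),v})_{u,v\in H}$ is unitriangular. So this minor is a nonzero polynomial. ∎

### Proof of Lemma 2

(a) Near $K$, the set $Z$ stays free and the kernel dimension is upper semicontinuous. Generic matrices are dense.

(b) Passing from $Z$ to $Z+v$ lowers $\dim\mathcal X_Z$ by $|B(v)\setminus Z|=\dim L_v$. It lowers $\dim T_Z$ by $\dim(T_Z\cap\bar g_vF_Z)$, which equals $\dim W_v$ since $\bar g_v\ne0$.

(c) The defect is the dimension of the space of $X\in\mathcal X_Z$ whose quadratic form vanishes on
$$\mathcal H_Z=\{\varphi\in\mathbb R^V:(K\varphi)_H=0,\ \varphi_Z=0\}.$$
Both $\mathcal X_Z$ and $\mathcal H_Z$ are the same for $(G,N[x])$ and for $(G-x,N(x))$. ∎

### Proof of Lemma 3

(a) Principal submatrices of $K$ are invertible. We can therefore subtract a relation $K\lambda'$, with $\lambda'$ supported in $J\cap H$, so as to cancel the coordinates in $J\cap H$. What remains is supported in $B(J)$, so it is zero.

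Applied to the relation $Ke_x$, this gives
$$N[x]\not\subset N[J]\qquad\text{whenever }x\in H\setminus J\text{ and }|J|\le4.\tag{5}$$

(b) Since no vertex is isolated, for any given $x$ each clique lies in $N[x']$ for some $x'\ne x$. The difference $K\lambda$ of two lifts is thus supported in some $N[J]$ with $|J|\le2$ and $x\notin J$. By (a), $\lambda_x=0$, and $x$ was arbitrary.

(c) Let $c$ be the lift of $w$, and fix $x$ with $c_x\neq0$. We show that $y$ has a lift whose support, together with $x$, is a clique. By (b), this suffices.

Take the spaces $L_u$ with $Z=\emptyset$. The space $L=L_x$ has basis $(g_u)_{u\in B(x)}$. Let $T^x$ be the span of the $g_ug_v$ with $u,v\in N[x]$ equal or adjacent. Because $\delta(G,N[x])=0$, every $t\in T\cap(L\cdot\mathbb R^p)$ has the form
$$t=t_0+\sum_{u\in N(x)}g_uy_u,\qquad t_0\in T^x,\quad y_u\in L_u.\tag{6}$$
Its image in $L\otimes(\mathbb R^p/L)$ is $\sum_{u\in N(x)}g_u\otimes[y_u]$.

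*Step 1: $y\in L$.* Apply (6) to $t=wy$, whose image is $w\otimes[y]$. If $x\in O$, the coefficient of $g_x$ gives $c_x[y]=0$.

Let $x\in H$. The coordinate of $w$ on $g_u$ is nonzero for every $u$ in $U=N(x)\setminus\mathrm{supp}(c)$. For these $u$ we get $y\in L+L_u$, so $y=P^\top c^u$ with $c^u$ supported in $N[\{x,u\}]$. By (5) and the first sentence of (b), $U\not\subset N[v]$ for all $v\ne x$. In particular, $U$ contains two distinct vertices $u_1,u_2$.

By (a), $c^{u_1}-c^{u_2}=K\lambda$ with $\lambda$ supported in $\{x,u_1,u_2\}$. So $c^*=c^{u_1}-\lambda_{u_1}Ke_{u_1}$ satisfies $P^\top c^*=y$ and is supported in both $N[\{x,u_1\}]$ and $N[\{x,u_2\}]$.

For any other $u\in U$, apply (a) to $c^*-c^u$ with $J=\{x,u_1,u\}$ and with $J=\{x,u_2,u\}$. This shows that $c^*$ is supported in $N[\{x,u\}]$ too. A vertex $v\notin N[x]$ in its support would then satisfy $U\subset N[v]$. Hence $y\in L$.

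*Step 2: $y^2\in T^x$.* Apply (6) to $t=y^2$, whose image is zero. Every $y_u$ then lies in $L_u\cap L$. Write $y_u=P^\top c'=P^\top c''$, with $c'$ supported in $N[u]$ and $c''$ in $N[x]$. By (a),
$$c'-\lambda_uKe_u=c''+\lambda_xKe_x$$
for some $\lambda$ supported in $H$. This vector represents $y_u$ and is supported in $N[u]\cap N[x]$. Thus $g_uy_u\in T^x$.

*Step 3: the lift.* If $x\in O$, expanding $y^2$ in the basis of $L$ shows directly that the support of $y$ is a clique in $N[x]$.

If $x\in H$, rescale the basis of $L$ so that $g_x$ has all coordinates equal to $1$, and let $\beta_u$ be the coordinates of $y$. Since $y^2\in T^x$, there are numbers $\alpha_u$ with
$$\beta_u\beta_v=\alpha_u+\alpha_v\qquad\text{for distinct nonadjacent }u,v\in N(x).$$
If $\beta$ is constant, then $y$ is a multiple of $g_x$. Otherwise choose $\beta_u\ne\beta_{u'}$, and set $\Omega=N(x)\setminus N[\{u,u'\}]$. For $v,v'\in\Omega$ we have $(\beta_u-\beta_{u'})(\beta_v-\beta_{v'})=0$, so $\beta$ is constant on $\Omega$. Subtracting a multiple of $g_x$ from $y$ preserves $y^2\in T^x$, so we may assume that $\beta=0$ on $\Omega$.

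Given $z\in N(x)$, use (5) to choose $v\in\Omega\setminus N[z]$ and $v'\in\Omega\setminus N[\{z,v\}]$. The three equations on $\{z,v,v'\}$ give $\alpha_z=0$. Therefore $\beta_u\beta_v=0$ for all distinct nonadjacent $u,v$, and the support of $\beta$ is a clique in $N(x)$. ∎

### Proof of Lemma 4

Chernoff and union bounds give the degree bounds and the following properties, with overwhelming probability.

1. Each vertex has at most $d/50$ neighbors in $A_0\cup O$, and at most $d/50$ in $N[v]$ for any other vertex $v$.
2. If $|U|\le n/d$, then $|\partial U|\ge d|U|/3$.
3. Any two disjoint sets of size at least $n/5$ are joined by an edge.

For the second property, $|\partial U|$ is binomial with mean at least $0.6\,d|U|$, and there are at most $n^{|U|}$ sets of each size.

Let $A^+=A_0\cup N[J]$ and $A=A^+\setminus(J\cap H)$. In both cases for $J$, every vertex outside $J$ has at most $d/10$ neighbors in $A^+$. We check the condition of Lemma 1 for $U\subset H$.

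Suppose that $U'=U\setminus J$ has size at most $n/d$. Then $N[U]\setminus A$ contains the disjoint sets $U\cap J$ and $\partial U'\setminus A^+$. The latter has at least $(d/3-d/10)|U'|\ge|U'|$ elements.

Otherwise $|U|>n/d$, and it suffices to show that $|\partial U|\ge p$. Suppose not. Property 2, applied to a subset of $U$, gives $|N[U]|\ge n/4$, so $|U|\ge n/5$.

Let $U^*=V\setminus N[U]$, so that $\partial U^*\subset\partial U$. If $|U^*|>n/d$, the same argument gives $|U^*|\ge n/5$, contradicting property 3. So $|U^*|\le n/d$, and
$$|\partial U|\ge|O\setminus U^*|+|\partial U^*\setminus O|\ge p-|U^*|+(d/3-d/50)|U^*|\ge p,$$
a contradiction. ∎

### Proof of Lemma 5

Let $K$ be generic for $R$. Every freeness statement below follows from Lemma 4, applied to polynomially many fixed sets $A_0$. In particular, Lemma 2(b) applies to $Z$ and to each $Z+u$.

Write $\delta=\delta(R,Z)$ and $\omega_v=\omega_v(Z)$, and let $\mathcal S\subset\mathcal X_Z$ be the kernel defining $\delta$. Let $Q$ have rows $\bar g_v$, in some basis of $F_Z$. Its columns form a basis of $\mathcal H_Z$, whose orthogonal complement is $K\mathbb R^H\oplus\mathbb R^Z$.

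For $X\in\mathcal S$ we have $Q^\top XQ=0$. There is thus a matrix $\Xi$, linear in $X$, with rows $\xi_u\in F_Z$ vanishing for $u\in O$, such that
$$\text{the rows of }XQ+K\Xi\text{ vanish outside }Z.\tag{7}$$

*Step 1: the effect of one edge.* Put $\iota_{uv}=1$ if $v\notin Z$, $u\notin Z\cup N[v]$ and $\bar g_u\in W_v$, and $\iota_{uv}=0$ otherwise. Let $\rho_{uv}$ be the rank on $\mathcal S$ of
$$X\mapsto\bar g_u\xi_v+\bar g_v\xi_u\pmod{T_Z+\mathbb R\,\bar g_u\bar g_v}.$$
We claim that, for all $u,v$,
$$\delta(R+uv,Z)\le\delta+\iota_{uv}-\rho_{uv}.\tag{8}$$

Perturb $K$ to $K+\tau E$ with $E=e_ue_v^\top+e_ve_u^\top$, and let $Q_\tau$ be a smooth basis of the perturbed space $\mathcal H_Z$. On $\mathcal X_Z(R+uv)$, consider $\Phi_\tau(X)=Q_\tau^\top XQ_\tau$. The map $\Phi_0$ has nullity $\delta+\iota_{uv}$ and image $T_Z+\mathbb R\,\bar g_u\bar g_v$.

The derivative $\dot Q$ at $\tau=0$ vanishes on the rows in $Z$, and $K\dot Q+EQ$ vanishes on the rows in $H$. For $X\in\mathcal S$, (7) therefore gives
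$$\dot Q^\top XQ=-\dot Q^\top K\Xi=Q^\top E\,\Xi,$$
so $\dot\Phi_0(X)=2(\bar g_u\xi_v+\bar g_v\xi_u)$. Dividing the columns of $\Phi_\tau$ that correspond to $\mathcal S$ by $\tau$ shows that $\operatorname{rank}\Phi_\tau\ge\operatorname{rank}\Phi_0+\rho_{uv}$ for small $\tau\ne0$. Lemma 2(a) now gives (8).

*Step 2: a lower bound on $\rho_{uv}$.* For $v\notin Z$, let $r_{uv}$ be the rank on $\mathcal S$ of $X\mapsto\xi_u$ modulo $W_v+\mathbb R\bar g_u$. Taking $u=v$ in (8) gives $\rho_{vv}=0$, and hence $r_{vv}=0$.

For $u\ne v$, the kernel of the map defining $\rho_{uv}$ is sent by $\xi_u$ into
$$W'=\{y:\bar g_vy\in T_Z+\bar g_uF_Z\}\supset W_v+\mathbb R\bar g_u.$$
Lemma 2(b) for $Z+u$ gives $\dim W'=\dim(L_v+\mathbb R\bar g_u)+\omega_v(Z+u)$. Also $\dim(W_v+\mathbb R\bar g_u)\ge\dim(L_v+\mathbb R\bar g_u)+\omega_v-\iota_{uv}$. Hence
$$r_{uv}\le\rho_{uv}+\omega_v(Z+u)-\omega_v+\iota_{uv}\qquad(u\ne v).\tag{9}$$

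*Step 3: a lower bound on $\sum_ur_{uv}$.* By greedy coloring, partition $V$ into $\chi=O(d^5+nd/p)$ classes, each of size at most $\sigma p/(5d)$ and with pairwise distances at least $5$.

Fix $v\notin Z$. Call $u$ *far* if $u\notin Z$ and its distance to $v$ is at least $5$. By freeness, $L_v$ and the spaces $L_u$ of the far vertices of one class are in direct sum. Consequently
$$\sum_{u\text{ far}}\dim(W_v\cap L_u)\le\chi\,\omega_v.$$

On a subspace of $\mathcal S$ of codimension at most $\sum_ur_{uv}$, we have $\xi_w\equiv\lambda_w\bar g_w$ modulo $W_v$ for all $w$. The scalars $\lambda_w$ can be chosen linear in $X$ and zero for $w\in O$. By (7), for far $u$,
$$\sum_w(X_{uw}+\lambda_wK_{uw})\,\bar g_w\in W_v\cap L_u.$$
All these vectors vanish on a further subspace, of codimension at most $\chi\omega_v$.

The only linear dependences among the $\bar g_w$, $w\in N[u]\setminus Z$, are the multiples of $(K_{uw})_w$ when $u\in H$. There are none when $u\in O$. Using $X_{uu}=0$ for $u\in H$, we obtain in both cases
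$$X_{uw}=(\lambda_u-\lambda_w)K_{uw}\qquad(u\text{ far},\ w\notin Z).$$
The left side is symmetric and the right side antisymmetric. So $X_{uw}=0$ when both vertices are far, and $X$ is supported in the ball of radius $5$ around $v$.

Writing $\mathcal S_v$ for the space of elements of $\mathcal S$ supported in this ball, we have shown that
$$\sum_ur_{uv}\ge\delta-\chi\,\omega_v-\dim\mathcal S_v.\tag{10}$$

*Step 4: summation.* The balls of radius $5$ split into at most $(2d)^{11}$ families of pairwise disjoint balls. Therefore $\sum_v\dim\mathcal S_v\le(2d)^{11}\delta$.

Next, split $V$ into $O(n/p)$ fixed sets $Y$ of size at most $\sigma p/2$. For $v\notin Z$, the vectors $\bar g_u$ with $u\in Y\setminus(Z\cup N[v])$ are independent modulo $L_v$. So $\sum_u\iota_{uv}=O(n/p)\,\omega_v$.

Finally, sum (9) and (10), using that $\omega_v(Z')=0$ whenever $v\in Z'$. This gives
$$\sum_{u,v}\rho_{uv}\ge\frac n2\,\delta-(\chi+1)\sum_v\omega_v-\sum_{u,v}\iota_{uv}-\sum_{u,v}\big[\omega_v(Z+u)-\omega_v\big].$$
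Substituting into the average of (8) yields (4). ∎

## B Proof of Proposition 1

Let $R_t$ be the graph formed by $t$ independent uniform pairs $(u,v)\in V^2$, ignoring loops and repetitions. Then $R$ has the law of $R_t$ for a Poisson time $t$ of mean $\mu\sim nd/2$.

A Poisson variable of integer mean $t$ equals $t$ with probability of order $t^{-1/2}$. The conclusion of Lemma 5 therefore holds for $R_t$ with overwhelming probability, for every fixed $t\in[\mu/4,2\mu]$.

Let $v_1,v_2,\dots$ be independent uniform vertices, and set
$$\phi_t(j)=\mathbb E\,\delta(R_t,Z\cup\{v_1,\dots,v_j\}),\qquad \nabla\phi(j)=\phi(j+1)-\phi(j).$$
For $j\le b=\lfloor\sigma p\rfloor$, Lemma 5 gives $\nabla\phi_t(j)\ge-\eta$ and
$$\phi_{t+1}(j)\le\Big(1-\frac1{2n}\Big)\phi_t(j)+a\nabla\phi_t(j)+\nabla^2\phi_t(j)+\eta.$$

Put $\ell=p/\log^2n$ and $\theta=(1+1/\ell)^{-1}$, so that $\theta^b$ is negligible. Every sequence $\psi$ satisfies
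$$\sum_{j=0}^b\theta^j\nabla\psi(j)=\frac1\ell\sum_{j=0}^b\theta^j\psi(j)+\theta^b\psi(b+1)-\theta^{-1}\psi(0).$$
Apply this identity to $\phi_t$ and to $\nabla\phi_t$. The weighted sum $\Gamma_t=\sum_{j=0}^b\theta^j\phi_t(j)$ then obeys
$$\Gamma_{t+1}\le\Big(1-\frac1{2n}+\frac a\ell+\frac1{\ell^2}\Big)\Gamma_t+\eta\le\Big(1-\frac1{4n}\Big)\Gamma_t+\eta,$$
where the second inequality uses $p^2\gg n\log^4n$.

We always have $\Gamma_t\le n^3$, and $\mu\gg n\log n$. Hence $\phi_t(0)\le\Gamma_t$ is negligible for $t\in[\mu/2,2\mu]$. The Poisson time lies in this interval with overwhelming probability. ∎

## C Proof of Proposition 2

Put $\sigma=\varepsilon/10$ and $p'=\lfloor(1-2\sigma)p\rfloor$. Let $\pi$ be a uniform permutation of $V$ preserving $O$, independent of $R$. Since the law of $R$ is invariant under permutations, we may replace $(G_0,S^*)$ by $(\pi G_0,\pi S^*)$.

Number the vertices $1,\dots,n$. Let $G^i$ be the union of $R$ and the image under $\pi$ of the subgraph of $G_0$ induced on $\{1,\dots,i\}$. Let $K$ be generic for $R$, so that the additional edges have weight zero, and set
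$$f_i(S)=\mathbb E\,\delta_K(G^i,\pi S).$$
By Proposition 1, $f_0(S)$ is negligible when $|S|\le p'$. By Lemmas 2(a) and 4, it suffices to show that $f_n(S^*)$ is negligible.

### C.1 Inserting one vertex

Let $|S|<p'$. If $i\in S$, then $f_i(S)=f_{i-1}(S)$.

Otherwise, let $N_i$ be the set of neighbors $j<i$ of $i$ in $G_0$. Let $\nu\ge1$ be the number of indices $j\ge i$ outside $S$ that have the same type, observed or latent, as $i$. With $r=\min(\nu,p'-|S|)$, we claim that
$$f_i(S)\le\Big(1-\frac1r\Big)f_{i-1}(S)+\frac1r\,f_{i-1}(S\cup N_i)+\eta.\tag{11}$$

Condition on $R$ and on the restriction of $\pi$ to $\{1,\dots,i-1\}\cup S$. Then $\pi(i)$ is uniform among $\nu$ locations. Sample it by first choosing a uniform set $Y$ of $r$ of these locations, and then a uniform element of $Y$.

Put $Z=\pi S$ and $C=\pi(N_i\setminus S)$. For $Y'\subset Y$, let $G^{Y'}$ be $G^{i-1}$ together with all edges between $Y'$ and $C$. The nullity of a family of vectors is supermodular, so
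$$\sum_{u\in Y}\big[\delta_K(G^{\{u\}},Z)-\delta_K(G^{i-1},Z)\big]\le\delta_K(G^Y,Z)-\delta_K(G^{i-1},Z).$$

Now apply Lemma 2(b) in $G^Y$ to the vertices of $C$, one at a time:
$$\delta_K(G^Y,Z)\le\delta_K(G^Y,Z\cup C)=\delta_K(G^{i-1},Z\cup C).$$
For $y\in C$, the required freeness follows from Lemma 4 with $J=\emptyset$ and with $J=\{y\}$. Indeed, the set $A_0=Z\cup C\cup Y\cup N_{\pi G_0}(y)$ is independent of $R$ and has size at most $p'+2\Delta$. Dividing by $r$ and taking expectations proves (11).

### C.2 Counting the dimensions used

Read (11) as a Markov chain that starts from $S=S^*$ and runs through $i=n,\dots,1$. At a step with $i\notin S$, it adds $N_i$ to $S$ with probability $1/r$. Stop it if
$$\Psi=\tfrac12(p'-|S|)^2$$
falls below $\sigma p^2$. Since $\Delta\ll p$, we have $|S|<p'$ throughout. Iterating (11) gives
$$f_n(S^*)\le n^2\,\mathbb P(\text{the chain is stopped})+\eta.$$

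At step $i$, the decrease of $\Psi$ lies in $[0,p\Delta]$. Its conditional mean is at most
$$\frac{|N_i|\,(p'-|S|)}r\le|N_i|+\frac{p\Delta}{\nu}\,\mathbf 1_{\{\nu\le p\}}.$$

The chain only adds indices smaller than the current one. For each type of vertex, the successive values of $\nu$ are therefore $1,2,3,\dots$. Hence the conditional means sum to at most
$$|E(G_0)|+2p\Delta(1+\log p)\le(1-\varepsilon+o(1))\,p^2/2.$$

Stopping requires a total decrease of at least $(\frac12-3\sigma-o(1))p^2$, which exceeds this sum by at least $\sigma p^2$ for large $n$.

By Freedman (1975), a martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $w$, reaches $x$ with probability at most $\exp(-x^2/(2w+2bx))$. Here $b=p\Delta$, $w\le p^3\Delta$ and $x=\sigma p^2$. The chain is thus stopped with probability $\exp(-\Omega(p/\Delta))$, which is negligible by (2). ∎
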